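# Gaussian limits for the Tukey depth at a rough point in growing dimension, with an application to Hodges' sign test

Claude

*Autonomous unpublished manuscript*

In a fixed dimension, the empirical Tukey depth at the centre of an elliptical distribution has a non-Gaussian limit. We show that this feature disappears when the dimension $d$ grows with the sample size $n$. We consider elliptical families with a fixed, positive, continuous marginal density, such as the normal and Student families, and assume $d=o(n)$. The standardized empirical depth is then asymptotically normal, uniformly over the points whose depth is at least a given positive level, if and only if $d\to\infty$. The limiting variance is explicit, and at the centre it equals $(\pi-2)/(8\pi)$ rather than the binomial value $1/4$. As an application, when $d\to\infty$ and $d=o(n)$, Hodges' sign test has Pitman efficiency $(\pi-2)^{-1/2}\approx0.936$ in the normal model.

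*Keywords:* high dimension; Hodges' sign test; martingale central limit theorem; spherical spin glass; Tukey depth

## 1. Introduction

Let $U$ be the unit sphere of $\mathbb R^d$ and put $H[x,u]:=\{y:u\cdot y\geq u\cdot x\}$. For a distribution $F$ on $\mathbb R^d$ and the empirical distribution $\hat F_n$ of a sample $X_1,\dots,X_n$ from $F$, the *Tukey depth* of $x$ and its empirical version are
$$D(x):=\inf_{u\in U}FH[x,u],\qquad D_n(x):=\inf_{u\in U}\hat F_nH[x,u].$$
Let $V(x)$ be the set of *minimal directions*, those attaining the first infimum. Suppose that $F$ vanishes on hyperplanes. A point of positive depth is called *smooth* if $V(x)$ is a singleton, and *rough* otherwise.

Under a regularity condition, Massé (2004, Corollary 2.2) proved that $L_n(x):=n^{1/2}[D_n(x)-D(x)]$ converges in distribution to
$$J(\nu_F)(x):=\inf_{v\in V(x)}\nu_FH[x,v],$$
where $\nu_F$ is an $F$-Brownian bridge. At a smooth point this limit is $N(0,D(x)(1-D(x)))$. Massé conjectured that it is non-Gaussian at every rough point (his Remark 2.1). He verified this at the centre of an elliptical distribution, where every direction is minimal.

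We ask how much of this description survives when $d$ grows with $n$, and we answer the question for a class of elliptical models in the whole range $d=o(n)$. As soon as $d\to\infty$, the fluctuations are Gaussian even at the centre. The variance formula for smooth points remains valid exactly when $1/2-D(x)$ is of larger order than $(d/n)^{1/2}$. Closer to the centre, the variance is smaller by an explicit factor.

The asymptotic theory of depth processes has been developed in fixed dimension; see also Arcones *et al.* (2006). In growing dimension, bounds of order $(d/n)^{1/2}$ for the uniform error of $D_n$ are well known, and are used for instance by Chen *et al.* (2018). Chernozhukov *et al.* (2014) approximate suprema of empirical processes by suprema of Gaussian processes. For half-spaces this requires $d$ to be at most a small power of $n$, and it leaves the law of the Gaussian supremum undetermined. We know of no earlier limit law for $D_n(x)$ as $d\to\infty$.

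The closest result comes from spin glass theory. Chen and Sen (2017), following Chen *et al.* (2017), proved a central limit theorem for the maximum of a Gaussian field on the sphere with covariance $\xi(u\cdot v)$ and an external field. Our equation (3) for the overlap of two maximizers, and the integral giving the variance, have the same form as theirs. Their theorem assumes that $\xi$ is even, with rapidly decreasing Taylor coefficients. For half-spaces the covariance is an arcsine, which is odd and has infinite slope at 1, and the empirical process is not Gaussian. We therefore use only their formula for the first-order size of the maximum, which allows odd terms. In the physics literature, minimizing the number of sample points in a half-space is the problem of a perceptron beyond capacity; Györgyi and Reimann (1997) studied it by the non-rigorous replica method.

Section 2 states the limit theorems, and Section 3 applies them to Hodges' test. Section 4 establishes the required properties of Gaussian fields with arcsine covariance. Section 5 transfers these to the empirical depth and proves the theorems. Weak convergence is denoted by $\rightsquigarrow$, and $\Phi$ is the standard normal distribution function.

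## 2. Limit theorems for the empirical depth

Throughout, $d=d(n)$, and $F$ depends on $d$. We work under the following condition.

(E) There is a positive continuous density $f$ on $\mathbb R$, not depending on $d$, such that $u\cdot X_1$ has density $f$ for every $u\in U$.

Condition (E) makes $F$ spherically symmetric. It holds for the standard normal distributions and for the Student distributions with a fixed number of degrees of freedom, including the Cauchy. By affine invariance, the results extend to non-singular affine images of $F$. Writing $\Psi(z):=\int_0^zf$, we have
$$FH[x,u]=\tfrac12-\Psi(u\cdot x),\qquad D(x)=\tfrac12-\Psi(|x|).$$
Thus the origin is the only rough point. Let $Q_\alpha:=\{x:D(x)\geq\alpha\}$.

For $b\in[0,\infty]$, define $\theta=\theta(b)\in[\pi/4,\pi/2]$ and $\tau(b)$ by
$$b=-\frac{\cos2\theta}{\cos^3\theta},\qquad \tau(b):=\frac{2\theta-\cot\theta}{\pi}.$$
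The function $\tau$ is continuous and strictly increasing, from $\tau(0)=1/2-1/\pi$ to $\tau(\infty)=1$. Distance from the centre is measured by
$$b_n(x):=\frac{2\pi n}{d}\Big(\frac12-D(x)\Big)^2 .$$

**Theorem 2.1.** *Assume* (E) *and $d/n\to0$, and fix $\alpha\in(0,1/2]$. Then*
$$\sup_{x\in Q_\alpha}\ \sup_{z\in\mathbb R}\left|P\left(\frac{D_n(x)-\mathrm ED_n(x)}{(\operatorname{var}D_n(x))^{1/2}}\leq z\right)-\Phi(z)\right|\to0\tag{1}$$
*if and only if $d\to\infty$. In that case,*
$$\sup_{x\in Q_\alpha}\big|\,n\operatorname{var}D_n(x)-D(x)(1-D(x))\,\tau(b_n(x))\big|\to0.\tag{2}$$

At the centre, condition (E) can be dropped. Put $\sigma_0^2:=(\pi-2)/(8\pi)$.

**Corollary 2.2.** *Let $F$ be spherically symmetric with no atom at $0$. If $d\to\infty$ and $d/n\to0$, then*
$$n^{1/2}[D_n(0)-\mathrm ED_n(0)]\rightsquigarrow N(0,\sigma_0^2),$$
*and the variances converge. Moreover, $\mathrm ED_n(0)=1/2-(c_0+o(1))(d/n)^{1/2}$, where*
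$$c_0=\frac1{\sqrt{2\pi}}\Big(1+\int_{\pi/4}^{\pi/2}\sqrt{\tan z}\,\mathrm dz\Big)\approx1.09 .$$

**Corollary 2.3.** *Let $J_d:=J(\nu_F)(0)$ for a spherically symmetric $F$ on $\mathbb R^d$ with no atom at $0$. As $d\to\infty$, $J_d-\mathrm EJ_d\rightsquigarrow N(0,\sigma_0^2)$ and $\operatorname{var}J_d\to\sigma_0^2$.*

*Remark 2.1.* In fixed dimension, the conjectured non-normality follows from a comparison of tails whenever two minimal half-spaces $H,H'$ at $x$ satisfy $F(H\triangle H')>0$. Indeed, $J(\nu_F)(x)$ is bounded above by $\nu_FH$, and also by $(\nu_FH+\nu_FH')/2$, which has strictly smaller variance. If $J(\nu_F)(x)$ were normal, its lower tail would force its variance to be at least that of the first bound. Its upper tail would force its variance to be at most that of the second. Corollary 2.3 shows that the distance from normality has no positive lower bound independent of $d$, even when $V(x)=U$.

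*Remark 2.2.* The results concern one-dimensional marginals and come without a rate. The expansion of $\mathrm ED_n(0)$ is not precise enough to replace the exact mean as a centring constant. The regime in which $d/n$ has a positive limit is not covered.

## 3. Asymptotic efficiency of Hodges' sign test

Hodges (1955) proposed to reject the hypothesis that a bivariate distribution is centred at $0$ when $D_n(0)$ is small; see Chaudhuri and Sengupta (1993) for general $d$. The test is invariant under non-singular linear maps, and it is distribution-free over elliptical null distributions with no atom at $0$. Let $m_{n,d}$ be the common null expectation of $D_n(0)$, and put
$$T_n:=n^{1/2}[m_{n,d}-D_n(0)]/\sigma_0 .$$

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be a sample from $N(\mu_n,\Sigma_n)$ on $\mathbb R^d$, with $\Sigma_n$ non-singular. Suppose that $d\to\infty$, $d/n\to0$ and*
$$n\mu_n'\Sigma_n^{-1}\mu_n/\sqrt{2d}\to h\in[0,\infty).$$
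*Then $T_n\rightsquigarrow N\big(h/\sqrt{\pi-2},\,1\big)$.*

Under the same alternatives, the chi-square statistic $(n\bar X'\Sigma_n^{-1}\bar X-d)/\sqrt{2d}$ tends to $N(h,1)$. Both shifts are proportional to the sample size. Hence, at every level and power, the Pitman efficiency of Hodges' test relative to the chi-square test with known covariance is
$$(\pi-2)^{-1/2}\approx0.936 .$$

*Remark 3.1.* The univariate sign test has Pitman efficiency $2/\pi\approx0.637$. Joffe and Klotz (1962) obtained the same value for the limiting Bahadur efficiency of Hodges' bivariate test. High-dimensional limit theorems for quadratic sign statistics are given by Paindaveine and Verdebout (2016) and Cutting *et al.* (2017). The last step of our proof, which combines invariance with Le Cam's third lemma, follows the approach of the latter paper.

## 4. Basic properties of Gaussian fields with arcsine covariance

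Fix $b\in[0,\infty)$ and $t\in(0,1)$, and put
$$\xi(z):=bz+\arcsin z,\qquad \zeta(z):=bz+t\arcsin z .$$
These functions will describe the empirical processes of samples that share a fraction $t$ of their observations. Define
$$q:=\sin\theta(b),\qquad \gamma(z):=\xi''(\max\{z,q\})^{-1/2},\qquad \ell:=\gamma(0).$$
Here $\xi''(z)=z(1-z^2)^{-3/2}$ is increasing, and the definition of $\theta$ says that $q=\ell^2\xi'(q)$. Since $q^2\geq1/2$, for $z>q$ we have
$$\gamma''(z)=\frac34\gamma(z)\Big[\frac1{z^2}-\frac{z^2}{(1-z^2)^2}\Big]\leq0 .$$
Thus $\gamma$ is concave and non-increasing on $[0,1]$.

The functions $z-\ell^2\xi'(z)$ and $z-\ell^2\zeta'(z)$ are negative at $0$ and strictly increasing on $[0,q]$. The first vanishes at $q$. The second therefore has a unique zero $r=r(t)$ in $(0,q)$:
$$r=\ell^2\zeta'(r).\tag{3}$$
Finally, set
$$\kappa:=\frac12\Big[\xi'(0)\ell+\int_0^1\Big(\xi''\gamma+\frac1\gamma\Big)\Big]=\frac q\ell+\int_q^1\sqrt{\xi''}.$$

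The centred Gaussian fields considered below live on spheres of radius at most 1 in $\mathbb R^N$. Because the arcsine is $1/2$-Hölder, they satisfy
$$\mathrm E(G(y)-G(y'))^2\leq c|y-y'|\tag{4}$$
with $c$ independent of $N$. We take continuous versions. Dudley's entropy bound gives $\mathrm E\sup|G|=O(\sqrt N)$ and
$$\mathrm E\sup_{|y-y'|\leq\delta}|G(y)-G(y')|\leq\omega(\delta)\sqrt N,\tag{5}$$
where $\omega$ does not depend on $N$ and $\omega(0+)=0$. If $S_1,\dots,S_M$ are suprema of Gaussian fields whose variances are at most $\sigma^2$, Gaussian concentration gives
$$\mathrm E\max_kS_k\leq\max_k\mathrm ES_k+\sigma\sqrt{2\log M}.\tag{6}$$

**Proposition 4.1 (Crisanti–Sommers bound).** *Let $0<\lambda\leq1$, and let $\psi$ be a power series with non-negative coefficients and $\psi(\lambda)<\infty$. Let $G$ be a centred Gaussian field with covariance $\psi(y\cdot y')$ on $\{y\in\mathbb R^N:|y|^2=\lambda\}$, satisfying* (4). *If $\phi$ is continuous, concave and non-increasing on $[0,\lambda]$, and positive on $[0,\lambda)$, then*
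$$\limsup_{N\to\infty}N^{-1/2}\,\mathrm E\sup G\leq\frac12\Big[\psi'(0)\phi(0)+\int_0^\lambda\Big(\psi''\phi+\frac1\phi\Big)\Big].$$

*Proof.* The constant term of $\psi$ plays no role. For polynomial $\psi$, $\lambda=1$ and $\phi(1)>0$, the bound is part of Theorem 1 of Chen and Sen (2017). See also Jagannath and Tobasco (2017), and Huang and Sellke (2023, Theorem 2.1), where the external field is written as a linear term. Scaling gives general $\lambda$. Applying the bound to $\phi+\epsilon$ and letting $\epsilon\to0$ allows $\phi(\lambda)=0$.

For a series $\sum\psi_kz^k$, split off the independent field formed by the terms of degree greater than $p$. Its increments have variance at most $\min\{c|y-y'|,4\sum_{k>p}\psi_k\lambda^k\}$. By Dudley's bound, its expected supremum is at most $\epsilon_p\sqrt N$, where $\epsilon_p\to0$. □

Let $0\leq s<1$ and $0\leq g\leq\zeta'(s)$. An *$(s,g)$-system* in dimension $N$ is a jointly Gaussian family of centred fields $G^1,\dots,G^K$ on $\{y\in\mathbb R^N:|y|^2=1-s\}$ such that
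$$\mathrm EG^j(y)G^k(y')=\begin{cases}\xi(s+y\cdot y')-g\,y\cdot y',&j=k,\\ \zeta(s+y\cdot y')-g\,y\cdot y',&j\neq k.\end{cases}$$
It can be realized as a common field plus independent fields, because $\zeta(s+z)-gz$ and $(\xi-\zeta)(s+z)$ have non-negative Taylor coefficients in $z$. For a single field ($K=1$) we allow $g\leq\xi'(s)$. Comparing covariances gives two rules.

(a) If $g\leq g'\leq\zeta'(s)$, an $(s,g)$-system has the law of $\sqrt{g'-g}\,Z\cdot y+\tilde G^j(y)$, where $Z\sim N(0,I_N)$ and $(\tilde G^j)$ is an independent $(s,g')$-system. For a single field this holds up to $g'=\xi'(s)$.

(b) If $a^2<1-s$, the restriction of an $(s,g)$-system to the slice $\{y_1=a\}$ becomes an $(s+a^2,g)$-system in dimension $N-1$ when one independent $N(0,ga^2)$ variable is added to all the fields. This addition does not change expected suprema.

For $\mathbf y=(y^1,\dots,y^K)$, write $\bar y:=K^{-1}\sum_jy^j$ and $\bar G(\mathbf y):=K^{-1}\sum_jG^j(y^j)$. In the expected supremum of $\bar G$ over a rotation-invariant set, the vector $Z$ in (a) may be replaced by $\sqrt Ne_1$ at a cost $O(1)$. This follows by conditioning on $Z$, since $\mathrm E\big||Z|-\sqrt N\big|\leq1$.

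Let $\mathcal E_N(s,g):=N^{-1/2}\,\mathrm E\sup G^1$ for an $(s,g)$-system. The lower bound in the next lemma proceeds by orthogonal steps, in the spirit of Subag (2021).

**Lemma 4.2.** (i) *For $0\leq s<1$ and $0\leq g\leq\xi'(s)$,*
$$\limsup_N\mathcal E_N(s,g)\leq\Pi(s,g):=\kappa-\frac12\Big[g\gamma(s)+\int_0^s\frac1\gamma+\int_0^s\xi'|\gamma'|\Big].$$
*If also $g\leq\xi'(q)$, then $\Pi(s,g)\leq\kappa-g\ell/2-s/(2\ell)$.*

(ii) $\lim_N\mathcal E_N(0,0)=\kappa$.

*Proof.* (i) Proposition 4.1 with $\phi(z)=\gamma(s+z)$ gives the bound
$$\frac12\Big[(\xi'(s)-g)\gamma(s)+\int_s^1\Big(\xi''\gamma+\frac1\gamma\Big)\Big].$$
Integration by parts shows that this equals $\Pi(s,g)$. For the second assertion, note that $1/\gamma\geq1/\ell$. Also $\int_0^s\xi'|\gamma'|\geq g(\ell-\gamma(s))$, because $\gamma'=0$ on $[0,q)$.

(ii) The upper bound is contained in (i). Put $\underline{\mathcal E}:=\liminf_N\mathcal E_N$. For $s<s'<1$, apply (a) with $g'=\xi'(s)$ and then (b) with $a=\sqrt{s'-s}$. This gives
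$$\underline{\mathcal E}(s,g)\geq\sqrt{(s'-s)(\xi'(s)-g)}+\underline{\mathcal E}(s',\xi'(s)).$$
Let $0=s_0<\dots<s_M<1$, $g_0=0$ and $g_{k+1}=\xi'(s_k)$. Since $\underline{\mathcal E}\geq0$, iteration yields
$$\underline{\mathcal E}(0,0)\geq\sum_{k<M}\sqrt{(s_{k+1}-s_k)(g_{k+1}-g_k)}.$$
For $k<k_0$, choose $s_{k+1}=\ell^2\xi'(s_k)$. The corresponding terms add up to $s_{k_0}/\ell$, and $s_{k_0}\uparrow q$ as $k_0\to\infty$. Afterwards take equal steps. By the Cauchy–Schwarz inequality, each term with $k>k_0$ is at least $\int_{s_{k-1}}^{s_k}\sqrt{\xi''}$. Now let the step tend to $0$ with $s_M\to1$, and then let $k_0\to\infty$. □

The next two lemmas locate the near-maximizers of a $(0,0)$-system. The first shows that their average cannot be too short. It uses successive conditioning on linear terms, a device that goes back to Bolthausen (2014).

**Lemma 4.3.** *For a $(0,0)$-system, any $K$ and any $\rho<r$,*
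$$\limsup_NN^{-1/2}\,\mathrm E\sup\{\bar G(\mathbf u):|\bar u|^2\leq\rho\}<\kappa .$$

*Proof.* Put $p_0=0$, $p_{k+1}=\ell^2\zeta'(p_k)$ and $g_k=p_k/\ell^2$. Then $p_k\uparrow r$, and $g_k\leq g_{k+1}=\zeta'(p_k)\leq\xi'(q)$. For a $(p_k,g_k)$-system, let
$$\Lambda_k(\rho):=\limsup_NN^{-1/2}\,\mathrm E\sup\{\bar G(\mathbf y):p_k+|\bar y|^2\leq\rho\},$$
with $\sup\emptyset=-\infty$. Fix $k_0$. We prove by downward induction on $k\leq k_0$ that
$$\Lambda_k(\rho)<\kappa-p_k/\ell\qquad\text{for all }\rho<p_{k_0}.\tag{7}$$
The lemma is the case $k=0$, with $k_0$ large. For $k=k_0$ the constraint set is empty, so (7) holds.

Assume (7) for $k+1$. Fix $\rho<\rho'<p_{k_0}$ and put $a_*:=\sqrt{p_{k+1}-p_k}$. By (a), we may replace $G^j(y)$ by
$$\sqrt N\,a_*y_1/\ell+\tilde G^j(y),$$
where $(\tilde G^j)$ is a $(p_k,g_{k+1})$-system. Call the upper limit of $N^{-1/2}\,\mathrm E\sup$ over a set the *value* of that set. By (b) and Lemma 4.2(i), the value of the slice $\{y_1=a\}$ for one field is at most
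$$\frac{aa_*}\ell+\kappa-\frac{p_{k+1}}{2\ell}-\frac{p_k+a^2}{2\ell}=\kappa-\frac{p_k}\ell-\frac{(a-a_*)^2}{2\ell}.$$

For small $\delta>0$, the set $\{|y_1-a_*|\geq\delta\}$ is approximated arbitrarily well by finitely many of its slices, whose number does not depend on $N$. By (5) and (6), its value is at most $\kappa-p_k/\ell-\delta^2/(2\ell)$. By Lemma 4.2(i), the value of the whole sphere is at most $\kappa-p_k/\ell$. Hence, for each $j$, the tuples with $|y_1^j-a_*|\geq\delta$ have value, for $\bar G$, at most
$$\kappa-p_k/\ell-\delta^2/(2\ell K).$$

In any remaining admissible tuple, each $y^j$ can be moved onto the slice $\{y_1=a_*\}$ by a distance $O(\delta)$. Write the new points as $(a_*,z^j)$. If $\delta$ is small, then $p_{k+1}+|\bar z|^2\leq\rho'$. By (b) and (5), these tuples have value at most
$$a_*^2/\ell+\Lambda_{k+1}(\rho')+O(\delta)+\omega(O(\delta)).$$
By the induction hypothesis, this is less than $\kappa-p_k/\ell$ for small $\delta$. Combining the $K+1$ sets of tuples by (6) proves (7). □

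The second lemma excludes large families of near-maximizers whose mutual inner products are all close to a number greater than $r$. It uses the idea of Subag (2018) that an average over many nearly orthogonal directions concentrates uniformly.

**Lemma 4.4.** *For every $s\in(r,1]$ there exist $K\geq2$ and $\epsilon>0$ such that, for a $(0,0)$-system,*
$$\limsup_NN^{-1/2}\,\mathrm E\sup\{\bar G(\mathbf u):|u^j\cdot u^k-s|<\epsilon\text{ for all }j\neq k\}<\kappa .$$

*Proof.* For $N\geq K$, a tuple with Gram matrix $R$ consists of the columns of $OR^{1/2}$, where $O$ has orthonormal columns. The matrix square root is continuous. In view of (5), it therefore suffices to find $K$ for which the inequality holds over the set $\mathcal C$ of tuples with $u^j\cdot u^k=s$ for all $j\neq k$.

If $s=1$, take $K=2$. The field $\bar G(u,u)$ has covariance function $(\xi+\zeta)/2$, and Proposition 4.1 with $\phi=\gamma$ gives a bound smaller than $\kappa$.

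Let $s<1$ and put $\lambda:=s+(1-s)/K$. On $\mathcal C$ we have $|\bar u|^2=u^j\cdot\bar u=\lambda$. Write $G^j=A+B^j$ with independent fields, where $A$ has covariance $\zeta(y\cdot y')$ and is defined on the whole unit ball. For $\mathbf u\in\mathcal C$,
$$\operatorname{var}\big(\bar G(\mathbf u)-A(\bar u)\big)=\frac{\xi(1)}K+\Big(1-\frac1K\Big)\zeta(s)-\zeta(\lambda)\leq\frac{\xi(1)}K.\tag{8}$$

Fix $w$ with $|w|^2=\lambda$, and consider the tuples in $\mathcal C$ with $\bar u=w$. Their points lie in the slice through $w$ orthogonal to $w$, which by (b) carries a $(\lambda,0)$-system. Apply (a) to it with $g'=\zeta'(\lambda)$. The common linear term cancels from $\bar G$, because $\sum_j(u^j-w)=0$. Consequently,
$$\mathrm E\sup_{\mathbf u\in\mathcal C,\ \bar u=w}\big(\bar G(\mathbf u)-A(w)\big)\leq\sqrt N\,\mathcal E_{N-1}(\lambda,\zeta'(\lambda)).\tag{9}$$

Take a $\delta$-net of the unit sphere with at most $(3/\delta)^N$ points. Any tuple in $\mathcal C$ can be rotated so that $\bar u/|\bar u|$ belongs to the net, with each $u^j$ moving by at most $\delta$. Also, Proposition 4.1 with the best constant multiple of $\gamma$ gives
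$$\limsup_NN^{-1/2}\,\mathrm E\sup_{|w|^2=\lambda}A(w)\leq\sqrt{I_1I_2},$$
where
$$I_1:=\zeta'(0)\ell+\int_0^\lambda\zeta''\gamma=\zeta'(\lambda)\gamma(\lambda)+\int_0^\lambda\zeta'|\gamma'|,\qquad I_2:=\int_0^\lambda\frac1\gamma .$$
Using (5), (6), (8) and (9), we obtain
$$\limsup_NN^{-1/2}\,\mathrm E\sup_{\mathcal C}\bar G\leq\sqrt{I_1I_2}+\Pi(\lambda,\zeta'(\lambda))+\omega(\delta)+\sqrt{2\xi(1)\log(3/\delta)/K}.$$
The first two terms add up to $\kappa-\chi(\lambda)$, where
$$\chi(\lambda):=\frac12\big(\sqrt{I_1}-\sqrt{I_2}\big)^2+\frac12\int_0^\lambda(\xi'-\zeta')|\gamma'| .$$
The function $\chi$ is continuous and positive on $(r,1)$. Indeed, $I_1=\ell\zeta'(\lambda)<\lambda/\ell=I_2$ for $r<\lambda\leq q$, and the last integral is positive for $\lambda>q$. Since $\lambda\to s$ as $K\to\infty$, it remains to choose $\delta$ with $\omega(\delta)<\chi(s)/2$ and then to take $K$ large. □

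## 5. Proofs

### 5.1. Martingale and Gaussian approximations

Let $\nu_m:=m^{1/2}(\hat F_m-F)$. Half-spaces have Vapnik–Chervonenkis dimension $d+1$. Hence, for an absolute constant $C$ and $0<\delta\leq1/2$,
$$\mathrm E\sup_H|\nu_mH|\leq C\sqrt d,\tag{10}$$
$$\mathrm E\sup_{F(H\triangle H')\leq\delta}|\nu_mH-\nu_mH'|\leq C\Big(\sqrt{d\delta\log(1/\delta)}+\frac{d\log(1/\delta)}{\sqrt m}\Big).\tag{11}$$
See van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1) and Chernozhukov *et al.* (2014, Corollary 5.1).

The number of sample points in $H[x,u]$ is an integer-valued, upper semicontinuous function of $u$, so its minimizers form a non-empty open set. By *the minimizer* of a sample we mean the first one in a fixed dense sequence of $U$.

Let $\hat u_i$ be the minimizer of the sample with $X_i$ deleted. Let $\mathcal F_i:=\sigma(X_1,\dots,X_i)$, and let $\pi_i$ be the conditional law of $\hat u_i$ given $\mathcal F_{i-1}$. Define the martingale differences
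$$\Delta_i:=\int\big(1_{H[x,u]}(X_i)-FH[x,u]\big)\,\pi_i(\mathrm du).$$

**Lemma 5.1.** *For every distribution $F$ on $\mathbb R^d$, every $x$ and every $n\geq2$,*
$$\mathrm E\Big(n^{1/2}[D_n(x)-\mathrm ED_n(x)]-n^{-1/2}\sum_{i=1}^n\Delta_i\Big)^2\leq C'\sqrt{d/n},$$
*where $C'$ is an absolute constant.*

*Proof.* Let $M:=nD_n(x)$, and let $M_i$ be the minimal count with $X_i$ deleted. Then
$$\eta_i:=M_i+1_{H[x,\hat u_i]}(X_i)-M\in\{0,1\}.$$
Neither $M_i$ nor $\hat u_i$ involves $X_i$. Therefore
$$\mathrm E[M\mid\mathcal F_i]-\mathrm E[M\mid\mathcal F_{i-1}]=\Delta_i-\big(\mathrm E[\eta_i\mid\mathcal F_i]-\mathrm E[\eta_i\mid\mathcal F_{i-1}]\big).$$
By orthogonality of martingale differences, the expectation in the statement is at most $n^{-1}\sum_i\mathrm E\eta_i$.

Using a minimizer of the full sample in each reduced sample shows that $\sum_iM_i\leq(n-1)M$. By symmetry, $\mathrm EM-\mathrm EM_i\geq\mathrm ED_n(x)$. Hence
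$$\mathrm E\eta_i\leq\mathrm EFH[x,\hat u_i]-\mathrm ED_n(x).$$
By (10), $\mathrm ED_n(x)\geq D(x)-C\sqrt{d/n}$ and
$$\mathrm EFH[x,\hat u_i]\leq D(x)+2C\sqrt{d/(n-1)}.\tag{12}$$
The lemma follows. □

The next lemma is a form of Lindeberg's replacement argument for maxima; compare Chatterjee (2005).

**Lemma 5.2.** *Let $d/m\to0$, let $c$ be a constant, and let $I$ be a finite set with $\log|I|\leq cd$. Let $w_1,\dots,w_m$ be independent centred random vectors in $\mathbb R^I$ such that $\mathrm E\exp(\sqrt m\,|w_k(\iota)|)\leq c$ for all $k$ and $\iota$. Let $\tilde w_1,\dots,\tilde w_m$ be independent centred Gaussian vectors with the same covariances. Then, uniformly in $a\in\mathbb R^I$,*
$$\mathrm E\max_I\Big(a+\sum_kw_k\Big)-\mathrm E\max_I\Big(a+\sum_k\tilde w_k\Big)=o(\sqrt d).$$

*Proof.* Put $\beta=B\sqrt d$ with $B$ fixed. The function $\varphi(z):=\beta^{-1}\log\sum_\iota e^{\beta z(\iota)}$ differs from $\max z$ by at most $c\sqrt d/B$. Let $\langle\cdot\rangle$ denote averaging over $I$ with weights proportional to $e^{\beta z(\iota)}$.

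The third derivative of $\lambda\mapsto\varphi(z+\lambda w)$ is $\beta^2$ times a third central moment. For $0\leq\lambda\leq1$, its absolute value is at most
$$8\beta^2\frac{\langle|w|^3e^{\lambda\beta w}\rangle}{\langle e^{\lambda\beta w}\rangle}\leq8\beta^2\langle|w|^3e^{\beta|w|}\rangle\langle e^{\beta|w|}\rangle,$$
by Jensen's inequality. Suppose that $w$ is $w_k$ or $\tilde w_k$ and is independent of $z$. Since $\beta/\sqrt m\to0$, the Cauchy–Schwarz inequality shows that the right-hand side has expectation $O(\beta^2m^{-3/2})$.

Now replace the $w_k$ by the $\tilde w_k$ one at a time. The Taylor terms of order at most two cancel, so $\mathrm E\varphi$ changes in total by $O(B^2d/\sqrt m)=o(\sqrt d)$. Finally let $B\to\infty$. □

In the next two lemmas, $d\to\infty$, $d/n\to0$, $m:=n-1$ and $i:=\lceil tn\rceil$ for a fixed $t\in(0,1)$. The limits may be taken along any subsequence of the integers $n$. Consider samples $(X_k^j)_{k\leq m}$, $j=1,2,\dots$, which share $X_1,\dots,X_{i-1}$ and are otherwise independent. Let $\hat F^j$ be their empirical distributions and $u^j$ their minimizers. Given $\mathcal F_{i-1}$, the $u^j$ are independent with law $\pi_i$. Put
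$$Y^j(v):=\sqrt{2\pi m}\,\big(\tfrac12-\hat F^jH[x,v]\big),$$
so that $u^j$ maximizes $Y^j$.

**Lemma 5.3.** *Assume* (E), *and let $x=x_n$ satisfy $b_n(x_n)\to b<\infty$. Then $d^{-1/2}\,\mathrm E\sup Y^1\to\kappa$, and $u^1\cdot u^2\to r(t)$ in probability.*

*Proof.* Fix $K$, and let $\mathcal A\subset U^K$ be non-empty, open and invariant under simultaneous rotations. We first show that
$$\mathrm E\sup_{\mathcal A}\bar Y=\mathrm E\sup_{\mathcal A}\bar G+o(\sqrt d),\tag{13}$$
where $(G^j)$ is a $(0,0)$-system in dimension $d$.

We may suppose that $x=|x|e_1$. Since $\Psi(|x|)\to0$, we have $x\to0$. As $f$ is continuous and positive,
$$\mathrm EY^j(v)=\sqrt{2\pi m}\,\Psi(v_1|x|)=\sqrt{bd}\,v_1+o(\sqrt d)$$
uniformly in $v$. Spherical symmetry gives
$$F(H[x,u]\triangle H[0,v])\leq\Psi(|x|)+|u-v|,\qquad\operatorname{cov}_F\big(1_{H[0,u]},1_{H[0,v]}\big)=\frac{\arcsin(u\cdot v)}{2\pi}.\tag{14}$$

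Choose $I\subset\mathcal A$, with $|I|\leq(3/\delta)^{Kd}$, such that each tuple in $\mathcal A$ is within $\delta$, in each of its $K$ components, of a tuple in $I$. By (11) and (14), $\sup_{\mathcal A}\bar Y$ may be replaced by
$$\max_{\mathbf v\in I}\Big\{\sqrt{bd}\,\bar v_1+\sum_{k\leq m}\frac{\sqrt{2\pi/m}}K\sum_{j\leq K}\big(\tfrac12-1_{H[0,v^j]}(X_k^j)\big)\Big\}.$$
The expected error, divided by $\sqrt d$, vanishes as $n\to\infty$ and then $\delta\to0$.

Apply Lemma 5.2 to the sum over $k$. The resulting Gaussian fields can be written as
$$\sqrt{bd}\,v_1+\sqrt{t_n}\,A_0(v)+\sqrt{1-t_n}\,A_j(v),$$
where $t_n=(i-1)/m$ and $A_0,A_1,\dots$ are independent with covariance $\arcsin(u\cdot v)$. Replacing $t_n$ by $t$ costs $o(\sqrt d)$. By (5), we may pass back from $I$ to $\mathcal A$. By rotation invariance, we may replace $\sqrt d\,v_1$ by $Z\cdot v$, with $Z\sim N(0,I_d)$ independent of the rest. This proves (13), and the first assertion follows from Lemma 4.2(ii).

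By the bounded differences inequality, $\sup_{\mathcal A}\bar Y$ has bounded variance. Taking $\mathcal A=U^K$, we see that $d^{-1/2}\bar Y(u^1,\dots,u^K)\to\kappa$ in probability. It follows that
$$P\big((u^1,\dots,u^K)\in\mathcal A\big)\to0\quad\text{whenever}\quad\limsup d^{-1/2}\,\mathrm E\sup_{\mathcal A}\bar G<\kappa.\tag{15}$$

Let $(R_{jk})_{j,k\geq1}$ be a subsequential weak limit of the array $(u^j\cdot u^k)$. Lemma 4.3, (15) and the portmanteau theorem give $K^{-2}\sum_{j,k\leq K}R_{jk}\geq r$ almost surely, for each $K\geq2$. Taking expectations and letting $K\to\infty$, we obtain $\mathrm ER_{12}\geq r$.

The array $(R_{jk})$ is positive semidefinite, and its law is invariant under finite permutations of the indices. By the Dovbysh–Sudakov theorem (Panchenko 2013, Theorem 1.7), we may therefore assume that $R_{jk}=h_j\cdot h_k$ for $j\neq k$. Here the $h_j$ are conditionally independent draws from a random probability measure on a separable Hilbert space.

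For $s\in(r,1]$, take $K$ and $\epsilon$ from Lemma 4.4. By (15), the event
$$\{|R_{jk}-s|<\epsilon\text{ for all }j<k\leq K\}$$
has probability zero. This event has positive conditional probability whenever the support of the random measure contains a point $h$ with $\big||h|^2-s\big|<\epsilon$. Almost surely, then, there is no such point. Countably many of the intervals $(s-\epsilon,s+\epsilon)$ cover $(r,1]$, and $|h|\leq1$ on the support because $R_{12}\leq1$. Hence $|h_j|^2\leq r$ almost surely, and so $R_{12}\leq r$. Together with $\mathrm ER_{12}\geq r$, this gives $R_{12}=r$ almost surely. □

**Lemma 5.4.** *Let $F=N(0,I_d)$, $x=0$ and $W:=m^{-1/2}\sum_{k<i}X_k$. Then $d^{-1/2}\,u^1\cdot W\to-t/\sqrt2$ in $L^1$.*

*Proof.* Here $b=0$ and $\ell=1/\sqrt2$. Fix $\lambda>0$, and consider the fields
$$Y_\pm(v):=Y^1(v)\mp\lambda\big(v\cdot W+\ell t\sqrt d\big).$$
Since $\sqrt{2\pi}\,\mathrm E[1_{H[0,v]}(X_1)X_1]=v$, the field $Y_\pm$ has mean $\mp\lambda\ell t\sqrt d$ and covariance function
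$$\arcsin z+t_n(\lambda^2\pm2\lambda)z .$$
Its linear coefficient is at least $1-t_n>0$. For the corresponding Gaussian field, replacing $t_n$ by $t$ costs $o(\sqrt d)$. Proposition 4.1 with $\phi=\gamma$ then bounds the upper limit of its expected supremum, divided by $\sqrt d$, by
$$\kappa+\tfrac12\ell t(\lambda^2\pm2\lambda)\mp\lambda\ell t=\kappa+\tfrac12\ell t\lambda^2 .$$
By (6), the same bound holds for the maximum over both signs.

Now discretize $U$ using (11) and $\mathrm E|W|\leq\sqrt d$, and apply Lemma 5.2 with the sign as an additional index. This transfers the bound to $\max_\pm\sup Y_\pm$. Evaluating at $u^1$ gives
$$\mathrm E\sup Y^1+\lambda\,\mathrm E\big|u^1\cdot W+\ell t\sqrt d\big|\leq\big(\kappa+\tfrac12\ell t\lambda^2+o(1)\big)\sqrt d .$$
By Lemma 5.3, the first term is $(\kappa+o(1))\sqrt d$. Subtract it, divide by $\lambda\sqrt d$, and let $n\to\infty$ and then $\lambda\to0$. □

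### 5.2. Proofs for Sections 2 and 3

*Proof of Theorem 2.1.* Suppose first that $d\to\infty$. By a subsequence argument, it suffices to consider points $x=x_n=|x_n|e_1\in Q_\alpha$ such that $D(x_n)\to p\in[\alpha,1/2]$ and $b_n(x_n)\to b\in[0,\infty]$. Put $C_x(u,v):=\operatorname{cov}_F(1_{H[x,u]},1_{H[x,v]})$. With $i=\lceil tn\rceil$ and $u^1,u^2$ as above,
$$\mathrm E[\Delta_i^2\mid\mathcal F_{i-1}]=\mathrm E[C_x(u^1,u^2)\mid\mathcal F_{i-1}].$$
We claim that
$$\frac1n\sum_{i=1}^n\mathrm E[\Delta_i^2\mid\mathcal F_{i-1}]\to p(1-p)\tau(b)\qquad\text{in }L^1.\tag{16}$$
The left-hand side is an integral over $t\in(0,1)$ with a bounded integrand. It is therefore enough to find the limit in probability of $C_x(u^1,u^2)$ for each $t$.

If $b<\infty$, then $p=1/2$. By (14) and Lemma 5.3, $C_x(u^1,u^2)\to(2\pi)^{-1}\arcsin r(t)$. Equation (3) reads $t=(r/\ell^2-b)\sqrt{1-r^2}$, and $r(t)$ increases from $b\ell^2$ to $q$. Moreover, $q/\ell^2-b=1/\cos\theta$ and $\ell^2=\cos^3\theta/\sin\theta$. Integration by parts gives
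$$\int_0^1\arcsin r(t)\,\mathrm dt=\theta-\int_{b\ell^2}^q\Big(\frac r{\ell^2}-b\Big)\mathrm dr=\theta-\frac{\ell^2}{2\cos^2\theta}=\theta-\frac12\cot\theta .$$
Dividing by $2\pi$ yields $\tau(b)/4$, as required.

Now let $b=\infty$. The numbers $|x_n|$ are bounded, and $f$ is bounded above and away from zero on compact sets. Hence, for some $c>0$,
$$FH[x,u]-D(x)=\int_{u_1|x|}^{|x|}f\geq c\,\Psi(|x|)(1-u_1).$$
By (12), $\mathrm E(1-u^j\cdot e_1)=O(b_n(x)^{-1/2})\to0$. If $|u-e_1|\leq\delta$, then
$$F(H[x,u]\triangle H[x,e_1])\leq P\big(|e_1\cdot(X_1-x)|\leq\sqrt\delta\big)+P\big(|e_1\cdot X_1|+|x|\geq\delta^{-1/2}\big),$$
which tends to $0$ with $\delta$, uniformly in $n$. Thus $C_x(u^1,u^2)\to p(1-p)$ in probability. This completes the proof of (16).

Since $|\Delta_i|\leq1$, the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives
$$n^{-1/2}\sum_i\Delta_i\rightsquigarrow N\big(0,p(1-p)\tau(b)\big).$$
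By (16), the variances converge too, and their limit is positive. Lemma 5.1, Pólya's theorem and the continuity of $\tau$ now yield (1) and (2).

Conversely, suppose that $d$ is constant along a subsequence. Along it, $L_n(0)=\inf_u\nu_nH[0,u]\rightsquigarrow J_d$. By (10) and the bounded differences inequality, the first two moments converge. The variable $J_d$ is non-positive, because $\nu_FH[0,-u]=-\nu_FH[0,u]$ (Massé 2004, Example 4.4). It is not constant, because $J_d\leq\nu_FH[0,e_1]$. The standardized limit is therefore bounded above, and (1) fails at $x=0$. □

*Proof of Corollary 2.2.* The statistic $D_n(0)$ depends only on the directions $X_k/|X_k|$, which are uniform on $U$. We may therefore take $F$ to be standard normal and apply Theorem 2.1, noting that $\tau(0)/4=\sigma_0^2$. The expansion of the mean is the first assertion of Lemma 5.3, with $n$ in place of $m$. Indeed, for $b=0$ we have $q=\ell=1/\sqrt2$, and the substitution $z=\sin\vartheta$ in $\int_q^1\sqrt{\xi''}$ gives $\kappa=\sqrt{2\pi}\,c_0$. □

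*Proof of Corollary 2.3.* For each fixed $d$, we have seen that $L_n(0)\rightsquigarrow J_d$, with convergence of the first two moments. Choose increasing integers $n_d\geq d^2$ such that the centred versions of $L_{n_d}(0)$ and $J_d$ are within $1/d$ of each other, both in the Lévy metric and in variance. Then apply Corollary 2.2 along the sequence $(n_d,d)$. □

*Proof of Theorem 3.1.* By invariance, take $\Sigma_n=I_d$. We first work under $\mu_n=0$. Put $Z:=n^{-1/2}\sum_iX_i$ and $S_n:=(|Z|^2-d)/\sqrt{2d}$. The centred diagonal terms in $S_n$ have total variance $1/n$, so
$$S_n=n^{-1/2}\sum_i\Gamma_i+o_P(1),\qquad\Gamma_i:=\sqrt{\frac2{nd}}\;X_i\cdot\sum_{k<i}X_k .$$
The $\Gamma_i$ are martingale differences with uniformly bounded fourth moments. For $i=\lceil tn\rceil$, we have $\mathrm E[\Gamma_i^2\mid\mathcal F_{i-1}]\to2t$ in $L^1$. By Lemma 5.4,
$$\mathrm E[\Delta_i\Gamma_i\mid\mathcal F_{i-1}]=\frac1{\sqrt{\pi nd}}\,\mathrm E\Big[u^1\cdot\sum_{k<i}X_k\,\Big|\,\mathcal F_{i-1}\Big]\to-\frac t{\sqrt{2\pi}}\qquad\text{in }L^1 .$$
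Integrate over $t$, and use (16), Lemma 5.1 and the martingale central limit theorem for linear combinations. It follows that $(T_n,S_n)$ converges to a pair of jointly normal, standard variables with correlation
$$\frac1{2\sqrt{2\pi}\,\sigma_0}=\frac1{\sqrt{\pi-2}} .$$

Since $T_n$ is rotation invariant, its law under the alternative is unchanged if $\mu_n$ is replaced by $|\mu_n|v$, with $v$ uniform on $U$. Put $y:=n|\mu_n|^2|Z|^2/(2d)$. The likelihood ratio of this mixture with respect to the null is
$$\mathcal L_n=e^{-n|\mu_n|^2/2}\,\mathrm E_v\,e^{\sqrt n|\mu_n|v\cdot Z}=e^{y-n|\mu_n|^2/2}\sum_{k\geq0}\frac{e^{-y}y^k}{k!}\prod_{j=0}^{k-1}\Big(1+\frac{2j}d\Big)^{-1}.$$
Under the null, $y-n|\mu_n|^2/2=hS_n+o_P(1)$ and $y^2/d\to h^2/2$ in probability. Under the Poisson weights, $k^2/d$ therefore concentrates at $h^2/2$. The product is bounded by 1, and it equals $\exp(-k^2/d+o(1))$ when $k=O(\sqrt d)$. Hence
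$$\log\mathcal L_n=hS_n-h^2/2+o_P(1).$$
Le Cam's third lemma now gives $T_n\rightsquigarrow N(h/\sqrt{\pi-2},1)$ under the alternative. □
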